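# A Sharp Threshold for Descent and Penalization Methods for Strongly Monotone Equilibrium Problems without a Bounding Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two descent methods of Bigi and Passacantando for equilibrium problems with nonlinear constraints confine their iterates to a bounded polyhedron. We determine when this polyhedron can be removed. We consider Euclidean regularization with parameter $\alpha$, convex constraints with a Slater point, and a strictly ∇-monotone bifunction which is strongly monotone with modulus $\mu$. If the feasible set is bounded or the gradient of the bifunction grows at most linearly, then both methods converge without the polyhedron whenever $\alpha<9\mu/2$. If every update divides the penalization parameter by $\theta>1$, then $9/2$ can be replaced by an explicit constant $\tau(\theta)$, which equals $2(\theta+1)$ for $\theta\ge(1+\sqrt5)/2$. These constants cannot be increased. For every $\alpha>\tau(\theta)\mu$ we construct a linear variational inequality on a parallelepiped, described by smooth convex constraints, on which the iterates tend to infinity from an open set of starting points. For the second method, the example needs a small sufficient decrease parameter.

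**Keywords:** *Equilibrium problem, linearized constraints, gap function, penalty update, divergence*

## 1 Introduction

Optimization problems, variational inequalities, saddle point problems and Nash games can all be written as equilibrium problems (see [1, 2]). A common way to solve them is to minimize a gap function by a descent method [3, 4]. Each evaluation of the gap function is a convex program over the feasible region, which is costly when the constraints are nonlinear.

Linearizing the constraints in this program was proposed in [5] for variational inequalities and in [6] for equilibrium problems. The iterates may then be infeasible, so an exact penalty term is added to the gap function. Bigi and Passacantando [7] gave two methods of this kind which keep the regularization parameter $\alpha$ fixed and adjust the penalization parameter during the run. Their analysis relies on a bounded polyhedron $D$ which contains the feasible region and is imposed in every subproblem. It keeps the multipliers bounded, so that the penalization parameter changes finitely often. It also excludes unbounded feasible regions, and it requires an a priori bound on the bounded ones.

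This paper studies the same methods when $D$ may be unbounded, for instance $D=\mathbb R^n$. The difficulty is that every penalty update raises the merit function. A higher merit value lets the iterates move farther away, where larger multipliers may cause another update.

We show that the outcome depends on the ratio between $\alpha$ and the modulus $\mu$ of strong monotonicity. Suppose that each update divides the penalization parameter by at least $\theta\ge1$, and let

$$
\tau(\theta)=\begin{cases}\frac12\left(\theta+1+\frac1\theta\right)^2 & \text{if } 1\le\theta\le\frac{1+\sqrt5}{2},\\[4pt] 2(\theta+1) & \text{if } \theta\ge\frac{1+\sqrt5}{2}.\end{cases}\tag{1}
$$

For example, $\tau(1)=9/2$, $\tau(2)=6$ and $\tau(10)=22$. We keep the other assumptions of [7] and use Euclidean regularization.

- If $\alpha<\tau(\theta)\mu$, both methods converge, provided that the feasible region is bounded or the gradient of the bifunction grows at most linearly. This covers smooth, Lipschitz continuous, strongly monotone variational inequalities on unbounded regions.
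- If $\alpha>\tau(\theta)\mu$ and the update factor is exactly $\theta>1$, the iterates may tend to infinity geometrically, even for a linear variational inequality on a bounded region. This holds for the first method with any line search parameters, and for the second one with a small sufficient decrease parameter.

The case $\alpha=\tau(\theta)\mu$ is not decided.

Section 2 recalls the methods and shows that the Slater condition cannot be removed. Section 3 proves convergence below the threshold, and Section 4 constructs the divergent examples. Section 5 compares the results with earlier work.

## 2 Preliminaries

The problem under study is

$$
\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0\quad\forall\,y\in C,\tag{EP}
$$

where $C=\{x\in\mathbb R^n: c_i(x)\le0,\ i=1,\dots,m\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm. Except in Example 2.1, we assume the following.

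- The functions $c_i$ are convex and twice continuously differentiable, and there are $\hat x$ and $\sigma>0$ with $c_i(\hat x)\le-\sigma$ for all $i$.
- $D$ is a polyhedron containing $C$. Neither set has to be bounded.
- $f$ is continuously differentiable, and for every $x\in D$ the function $f(x,\cdot)$ is convex with $f(x,x)=0$.

The bifunction is *strictly ∇-monotone* on $D$ if

$$
\langle\nabla_xf(x,y)+\nabla_yf(x,y),y-x\rangle>0\qquad\forall\,x,y\in D,\ x\ne y,\tag{2}
$$

and it is *strongly monotone* with modulus $\mu>0$ if

$$
f(x,y)+f(y,x)\le-\mu\|y-x\|^2\qquad\forall\,x,y\in D.\tag{3}
$$

For a variational inequality, that is for $f(x,y)=\langle F(x),y-x\rangle$, condition (3) is the strong monotonicity of $F$ and it implies (2).

Given $x\in D$ and $\alpha>0$, set

$$
P(x)=\{y\in D: c_i(x)+\langle\nabla c_i(x),y-x\rangle\le0,\ i=1,\dots,m\}\supseteq C,
$$

$$
\varphi(x)=-\min_{y\in P(x)}\left\{f(x,y)+\frac\alpha2\|y-x\|^2\right\}.
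$$

The minimizer $y(x)$ is unique. Since $P(x)$ is a polyhedron, the linearized constraints admit a vector $\lambda\in\mathbb R^m_+$ of Lagrange multipliers. Let $\lambda^+_i=\lambda_i$ if $c_i(x)>0$, and $\lambda_i^+=0$ otherwise. For conjugate exponents $p,q\in[1,\infty]$ and $\varepsilon>0$, define

$$
v(x)=\big\|(\max\{0,c_i(x)\})_{i=1}^m\big\|_p,\qquad\psi_\varepsilon(x)=\varphi(x)+v(x)/\varepsilon .
$$

**Algorithms 1 and 2** ([7])

(0) Fix $\rho_j\downarrow0$, $\beta,\gamma\in(0,1)$, $\delta>0$ and $x^0\in D$. Let $\varepsilon=\rho_0$ and $j=k=0$.

(1) Compute $y^k=y(x^k)$ and a multiplier vector $\lambda^k$.

(2) Stop if $d^k=y^k-x^k$ is zero.

(3) As long as $1/\varepsilon<\|(\lambda^k)^+\|_q$, increase $j$ by one and set $\varepsilon=\rho_j$.

(4) Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that

$$
\psi_\varepsilon(x^k)-\psi_\varepsilon(x^k+td^k)\ge\begin{cases}\beta t^2\|d^k\|&\text{(Algorithm 1)},\\ \beta t^2\,[\psi_\varepsilon(x^k)+\delta v(x^k)]&\text{(Algorithm 2)}.\end{cases}
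$$

Set $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and return to Step 1.

In [7], Step 3 of Algorithm 2 also continues while $\psi_\varepsilon(x^k)\le0$. Lemma 2.1(a) below shows that this additional test has no effect.

**Theorem 2.1** ([7, Theorems 3.2 and 3.3 of the report]) *If $D$ is bounded and (2) holds, then every iteration of either algorithm is well defined. The algorithm stops at a solution of (EP), or it generates a sequence whose cluster points solve (EP).*

**Lemma 2.1** *Let $x\in D$ and $y=y(x)$, and let $\lambda$ be a multiplier vector.*

*a) If $1/\varepsilon\ge\|\lambda^+\|_q$, then $\psi_\varepsilon(x)\ge\frac\alpha2\|y-x\|^2$.*

*b) $\varphi(x)\ge-f(x,\hat x)+\frac\alpha2\|y-\hat x\|^2-\frac\alpha2\|x-\hat x\|^2+\sigma\|\lambda\|_1$.*

*c) $y$ and $\lambda$ remain bounded when $x$ ranges over a bounded subset of $D$.*

**Proof.** The Lagrangian of the subproblem is $\alpha$-strongly convex, and it attains its minimum $-\varphi(x)$ over $D$ at $y$. Hence every $z\in D$ satisfies

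$$
f(x,z)+\frac\alpha2\|z-x\|^2+\sum_i\lambda_i\,[c_i(x)+\langle\nabla c_i(x),z-x\rangle]\ge-\varphi(x)+\frac\alpha2\|z-y\|^2 .
$$

The choice $z=x$ gives (a), because $\sum_i\lambda_ic_i(x)\le\|\lambda^+\|_q\,v(x)$. The choice $z=\hat x$ gives (b), because each bracket is then at most $-\sigma$. The convexity of $f(x,\cdot)$ yields $\varphi(x)\le\|\nabla_yf(x,x)\|^2/(2\alpha)$, so (c) follows from (b). □

The next lemma reduces convergence to the boundedness of the iterates.

**Lemma 2.2** *If (2) holds, then every iteration of either algorithm is well defined, and a stop occurs only at a solution. If $\{x^k\}$ is infinite and bounded, then its cluster points solve (EP).*

**Proof.** Let $B$ be a bounded set of iterates and let $B'$ be the convex hull of $B\cup y(B)$. By Lemma 2.1(c), some cube $Q$ contains $\hat x$ and the closures of $B'$ and $y(B')$ in its interior. Add the inequalities defining $Q$ to the constraints and replace $D$ by $D\cap Q$.

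On $B'$ this changes neither $y(\cdot)$, $v$ nor $\psi_\varepsilon$, and the multipliers extend by zeros. The iterations starting in $B$ are therefore iterations for a problem to which Theorem 2.1 applies. A solution $x^*$ of that problem in the interior of $Q$ solves (EP), since $f(x^*,\cdot)$ is convex and vanishes at $x^*$. It remains to take for $B$ a single iterate, or the whole sequence. □

Besides the boundedness of $D$, the bound on the multipliers in [7] uses the Slater condition. This condition cannot be dropped even when $D$ is bounded.

**Example 2.1** Let $D=[-1,1]^3$, $\alpha=1$ and $f(x,y)=\langle2x-(0,1,1),y-x\rangle$, with constraints

$$
c_1(x)=x_2^2,\qquad c_2(x)=x_3^2-x_2,\qquad c_3(x)=x_1-1,\qquad c_4(x)=-x_1-1 .
$$

Then $C=[-1,1]\times\{0\}\times\{0\}$, conditions (2) and (3) hold, and the origin is the only solution.

Put $b=2\sqrt2-2$ and $x=(\pm1,bt^2,t)$ with $t>0$ small. The optimality conditions of the subproblem hold at $y(x)=(\mp1,bt^2/2,t/\sqrt2)$, with

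$$
\lambda_2=\frac{1-t-t/\sqrt2}{2t},\qquad\lambda_1=\frac{1-3bt^2/2+\lambda_2}{2bt^2}.
$$

Both $c_1(x)$ and $c_2(x)=(1-b)t^2$ are positive. After Step 3 we therefore have $v(x)/\varepsilon\ge\lambda_1c_2(x)$, which is of order $1/t$.

The point $y(x)$ has the same form as $x$, with $t/\sqrt2$ in place of $t$, and $v(y(x))\le v(x)/2$. Moreover, $\varphi$ is bounded on $D$. Thus, if the initial $t$ is small, Algorithm 1 always accepts the full step, and so does Algorithm 2 when $\beta<1/2$. The cluster points are $(\pm1,0,0)$, and neither solves (EP).

## 3 Convergence below the threshold

The function $\tau$ in (1) is continuous and increasing. It arises from

$$
E(a,w)=a-\big(\max\{0,\sqrt a-w\}\big)^2,\qquad a>0,\ w\ge1 .
$$

This expression equals $a$ for $a\le w^2$ and $2w\sqrt a-w^2$ for $a\ge w^2$. It is strictly increasing in $a$ and nondecreasing in $w$. Solving $E(a,w)=w+1$ gives $a=\tau(w)/2$, so

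$$
E(a,w)-(w+1)\ \text{ has the same sign as }\ 2a-\tau(w).\tag{4}
$$

**Theorem 3.1** *Suppose that (2) and (3) hold, that $\rho_j\ge\theta\rho_{j+1}$ for all $j$ and some $\theta\ge1$, and that $\alpha<\tau(\theta)\mu$. Suppose also that at least one of the following conditions holds:*

*a) $C$ is bounded;*

*b) $\|\nabla_yf(x,y)\|\le L(1+\|x\|+\|y\|)$ on $D\times D$ for some $L$;*

*c) $\alpha<2\mu$.*

*Then, from any $x^0\in D$, Algorithms 1 and 2 update $\varepsilon$ finitely many times, and they stop at or converge to the unique solution of (EP).*

We first fix the notation for the proof. After a translation, $\hat x=0$. Choose $0<\mu_0<\min\{\mu,\alpha/2\}$ and put $a=\alpha/(2\mu_0)>1$. When $\alpha<\tau(\theta)\mu$, we can and do choose $\mu_0$ so that $2a<\tau(\theta)$. By (3) and the convexity of $f(0,\cdot)$, there is $K\ge0$ such that

$$
f(x,0)\le\|\nabla_yf(0,0)\|\,\|x\|-\mu\|x\|^2\le K-\mu_0\|x\|^2\qquad\forall\,x\in D.\tag{5}
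$$

By Lemma 2.2, it suffices to consider an infinite run. Let $\varepsilon_k$ be the value of $\varepsilon$ after Step 3 of iteration $k$, and let $\theta_k=\varepsilon_{k-1}/\varepsilon_k$. Either $\theta_k=1$ or $\theta_k\ge\theta$. Set

$$
v_k=v(x^k),\qquad\Phi_k=\varphi(x^k)+K,\qquad\Psi_k=\Phi_k+v_k/\varepsilon_k,
$$

$$
X_k=\mu_0\|x^k\|^2,\qquad Y_k=\mu_0\|y^k\|^2,\qquad M_k=\max\{\Psi_k,X_k\}.
$$

Lemma 2.1 and (5) give $\Psi_k>0$ and

$$
\Phi_k\ge aY_k-(a-1)X_k+\sigma\|\lambda^k\|_1,\qquad\Psi_k\ge a\big(\sqrt{X_k}-\sqrt{Y_k}\big)^2 .\tag{6}
$$

The first inequality implies $Y_k\le M_k$. Since $x^{k+1}$ lies between $x^k$ and $y^k$, it follows that

$$
X_{k+1}\le M_k.\tag{7}
$$

Finally, the line search gives the first of the following inequalities, and the second is a rearrangement of it:

$$
\Phi_k+v_k/\varepsilon_{k-1}\le\Psi_{k-1},\qquad\Psi_k\le\theta_k\Psi_{k-1}-(\theta_k-1)\Phi_k .\tag{8}
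$$

In particular, $M_k\le M_{k-1}$ whenever $\theta_k=1$. The key lemma bounds the increase of $M_k$ at an update.

**Lemma 3.1** *If $2a<\tau(\theta)$, then there is $r\in(0,1)$ such that*

$$
M_k\le\big[1+r(\theta_k^2-1)\big]M_{k-1}\qquad\forall\,k\ge1 .
$$

**Proof.** Let $r=\sup_{w\ge\theta}E(a,w)/(w+1)$. This ratio is continuous, tends to zero at infinity, and is smaller than one by (4). Hence $r<1$.

By (7), there is nothing to prove if $\Psi_k\le M_{k-1}$. Otherwise (8) forces $\theta_k>1$, and so $\theta_k\ge\theta$. Put

$$
w=\sqrt{\Psi_k/M_{k-1}}>1,\qquad\xi=\sqrt{X_k/M_{k-1}}\le1 .
$$

The second inequality in (6) gives $\sqrt{aY_k/M_{k-1}}\ge\sqrt a\,\xi-w$. The first one then yields

$$
-\Phi_k/M_{k-1}\le(a-1)\xi^2-\big(\max\{0,\sqrt a\,\xi-w\}\big)^2 .
$$

The derivative of the right-hand side with respect to $\xi$ is $2\min\{(a-1)\xi,\ \sqrt a\,w-\xi\}$, which is nonnegative on $[0,1]$. Therefore $-\Phi_k/M_{k-1}\le E(a,w)-1$, and (8) gives

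$$
w^2-1\le(\theta_k-1)\,E(a,w).\tag{9}
$$

If $w\ge\theta_k$, the right-hand side of (9) would be at most $r(w^2-1)$, which is impossible. Hence $w<\theta_k$ and $E(a,w)\le E(a,\theta_k)\le r(\theta_k+1)$. Substituting this bound in (9) proves the claim. □

The second lemma controls how negative the gap function can be outside $C$.

**Lemma 3.2** *If (3) holds together with (a), (b) or (c), then there are $\kappa,K_1>0$ such that*

$$
\varphi(x)\ge\kappa\|x\|^2-K_1(1+v(x))^2\qquad\forall\,x\in D .
$$

**Proof.** Lemma 2.1(b) and (5) give

$$
\varphi(x)\ge(\mu-\alpha/2)\|x\|^2-\|\nabla_yf(0,0)\|\,\|x\| ,
$$

which settles case (c). By convexity, $\sigma x/(\sigma+v(x))\in C$. In case (a), $\|x\|$ is thus at most a constant times $1+v(x)$, and the same inequality gives the claim.

In case (b), let $\pi$ be the projection of $x$ onto $C$ and let $e(x)=\|x-\pi\|$. Since $0\in C$, both $\|\pi\|$ and $e(x)$ are at most $\|x\|$. By convexity,

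$$
f(x,\pi)\le\langle\nabla_yf(x,\pi),\pi-x\rangle\le L(1+2\|x\|)\,e(x).
$$

Take $t=\mu_0/(2\alpha)<1$ and $z=(1-t)\pi\in C\subseteq P(x)$. We have $f(x,z)\le tf(x,0)+(1-t)f(x,\pi)$ and $\|z-x\|\le t\|x\|+e(x)$. Hence, for a suitable constant $K'$,

$$
\varphi(x)\ge\frac{t\mu_0}2\|x\|^2-K-L(1+2\|x\|)e(x)-\alpha e(x)^2\ge\frac{t\mu_0}4\|x\|^2-K'(1+e(x)^2).
$$

It remains to show that for every $\eta>0$ there is $K_\eta$ such that $e(x)\le\eta\|x\|+K_\eta(1+v(x))$ for all $x$.

If not, there are points $w^l$ with $e(w^l)>\eta\|w^l\|+l(1+v(w^l))$. Then $\|w^l\|\to\infty$ and $v(w^l)/\|w^l\|\to0$. Along a subsequence, $u^l=w^l/\|w^l\|$ converges to some $u$. For fixed $s>0$ and large $l$, convexity gives $c_i(su^l)\le s\,v(w^l)/\|w^l\|$. Thus $su\in C$ for every $s>0$, and $e(w^l)/\|w^l\|\le\|u^l-u\|\to0$. This contradicts the choice of $w^l$. □

**Proof of Theorem 3.1.** Suppose that $\varepsilon$ is updated infinitely often. Then $\varepsilon_k\to0$, so $\prod_k\theta_k^{-1}=0$ and

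$$
\sum_k(1-\theta_k^{-1})=\infty.\tag{10}
$$

Lemma 3.1 can be written as

$$
\varepsilon_k^2M_k\le\big[1-(1-r)(1-\theta_k^{-2})\big]\,\varepsilon_{k-1}^2M_{k-1},
$$

and hence $\varepsilon_k^2M_k\to0$.

We next show that $\{v_k\}$ is bounded. As is customary in the analysis of penalty methods, we rescale the merit function and put $U_k=1+\varepsilon_k\Psi_k\ge1$. Then $\varepsilon_kU_k\to0$, and (8) becomes

$$
1+v_k\le U_{k-1}-\varepsilon_{k-1}\Phi_k,\qquad U_k\le U_{k-1}-(\varepsilon_{k-1}-\varepsilon_k)\Phi_k.\tag{11}
$$

By (6), (7) and Lemma 3.2,

$$
-\Phi_k\le\min\{aM_{k-1},\,K_1(1+v_k)^2\}\le\sqrt{aK_1M_{k-1}}\;(1+v_k).
$$

Since $\varepsilon_{k-1}\sqrt{M_{k-1}}\to0$, for all large $k$ the inequalities (11) give

$$
1+v_k\le2U_{k-1},\qquad U_k\le U_{k-1}+4K_1(\varepsilon_{k-1}-\varepsilon_k)U_{k-1}^2 .
$$

Choose $l$ such that these hold for $k>l$ and $16K_1\varepsilon_lU_l\le1$. Summing the second inequality shows by induction that

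$$
U_k\le U_l+4K_1\varepsilon_l(2U_l)^2\le2U_l\qquad\forall\,k>l .
$$

Thus $\{v_k\}$ is bounded.

Lemma 3.2 and (6) now provide constants $K_2,K_3>0$ such that

$$
\sigma\|\lambda^k\|_1\le\Phi_k+(a-1)X_k\le K_2\Phi_k+K_3 .
$$

If $\theta_k>1$, then $\|\lambda^k\|_1\ge\|(\lambda^k)^+\|_q>1/\varepsilon_{k-1}$. For large $k$ this implies $\varepsilon_{k-1}\Phi_k\ge\sigma/(2K_2)$. By (11), all large $k$ therefore satisfy

$$
U_k\le U_{k-1}-\frac{\sigma}{2K_2}\,(1-\theta_k^{-1}).
$$

This contradicts (10), because $U_k\ge1$.

Consequently $\varepsilon$ is updated finitely often. The sequence $\{M_k\}$ is then eventually nonincreasing, so $\{x^k\}$ is bounded. Its cluster points solve (EP) by Lemma 2.2. Since (3) allows at most one solution, the whole sequence converges. □

No restriction on $\alpha$ is needed when the violation grows quadratically, for instance when one of the constraints is strongly convex.

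**Proposition 3.1** *If (2) and (3) hold and $\|x\|^2/(1+v(x))$ is bounded on $D$, then the conclusion of Theorem 3.1 holds for every $\alpha>0$ and every sequence $\rho_j\downarrow0$.*

**Proof.** Relations (6)–(8) and (11) do not use the bound on $\alpha$. By (6), $-\Phi_k\le K'(1+v_k)$ for some $K'$. If $\varepsilon_k\to0$, then for large $k$ the inequalities (11) give

$$
1+v_k\le2U_{k-1},\qquad U_k\le[1+2K'(\varepsilon_{k-1}-\varepsilon_k)]\,U_{k-1}.
$$

Thus $U_k$, $v_k$ and $x^k$ are bounded. So is $\lambda^k$ by Lemma 2.1(c), which contradicts $\varepsilon_k\to0$. The last paragraph of the previous proof now applies. □

## 4 Divergence above the threshold

**Theorem 4.1** *Let $\theta>1$, $\mu>0$ and $\alpha>\tau(\theta)\mu$. Let $p\in[1,\infty]$, $\rho_0,\delta>0$ and $\rho_j=\rho_0\theta^{-j}$. Then there exist*

- *a dimension $n$ and a skew-symmetric matrix $A\in\mathbb R^{n\times n}$,*
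- *$2n$ convex constraints of class $C^\infty$ which have a Slater point and describe a bounded parallelepiped,*
- *a nonempty open set $\Omega\subset\mathbb R^n$ and a number $\bar\beta>0$,*

*with the following property. For $f(x,y)=\langle\mu x+Ax,y-x\rangle$, $D=\mathbb R^n$, $x^0\in\Omega$ and any $\beta,\gamma\in(0,1)$, Algorithm 1 always takes the full step, $\varepsilon$ tends to zero, and $\|x^k\|\,\theta^{-k/n}$ stays between two positive constants. The same holds for Algorithm 2 if $\beta\le\bar\beta$.*

This problem satisfies (2), (3), and both (a) and (b) of Theorem 3.1. Only the bound on $\alpha$ fails.

The construction makes the inequalities in Lemma 3.1 nearly tight. For $N$ steps the iterates move outwards while the merit function decreases only slightly. They then reach a point with a negative gap and a large violation, where a penalty update multiplies the merit value by more than $\theta^2$. This pays for a repetition of the pattern at a scale $\theta$ times larger.

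We first choose the norms of the iterates. Given $0<s_0<\dots<s_N$, put $s_{N+1}=\theta s_0$ and

$$
H_i=\frac\alpha2s_{i+1}^2-\Big(\frac\alpha2-\mu\Big)s_i^2\quad(i=0,\dots,N),\qquad\Lambda=s_N\big[(\alpha-\mu)s_N-\alpha s_{N+1}\big].
$$

**Lemma 4.1** *If $\theta>1$ and $\alpha>\tau(\theta)\mu$, then there are $N\ge2$, numbers $0<s_0<\dots<s_N$ and $V>0$ such that*

$$
H_0>\dots>H_{N-1}>H_N+V,\qquad H_N+\theta V>\theta^2H_0,\qquad V<\Lambda<\theta V.\tag{12}
$$

**Proof.** By homogeneity we may take $\mu=1$ and $\alpha=2a$, where $a>\tau(\theta)/2>1$. By (4), $E(a,\theta)>\theta+1$. Hence there is $w$ with $1<w<\min\{\theta,\sqrt a\}$ such that

$$
V_0:=a-(\sqrt a-w)^2>\theta+1 .
$$

Since $1-V_0+\theta V_0>\theta^2$, we can fix $V\in(0,V_0)$ with

$$
1-V_0+V<1<w^2<\theta^2<1-V_0+\theta V.\tag{13}
$$

Let $u=1-w/\sqrt a\in(0,1)$ and $s_0=u/\theta$, so that $s_{N+1}=u$. For $0<\zeta<1-1/a$, define

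$$
s_i^2=1-(1-s_0^2)\zeta^i,\qquad i=0,\dots,N .
$$

For $i<N$ we get $H_i=1+(1-s_0^2)(a-1-a\zeta)\zeta^i$. These numbers are strictly decreasing and larger than one. Fix $\zeta$ so close to $1-1/a$ that $\theta^2H_0<1-V_0+\theta V$.

As $N\to\infty$, we have $s_N\to1$ and

$$
H_N\to au^2-(a-1)=1-V_0,\qquad H_N+\Lambda=a(s_N-u)^2\to w^2 .
$$

By (13) and the choice of $\zeta$, all the inequalities in (12) hold for large $N$. □

For instance, let $\theta=2$, $\mu=1$ and $\alpha=20$. The numbers $(s_0,\dots,s_3)=(1,20,27,32)$ give $(H_0,\dots,H_3)=(3991,3690,3679,-9176)$ and $\Lambda=18176$. Thus (12) holds with $V=12800$, and the resulting problem has four variables.

**The bifunction.** Fix numbers satisfying (12). Let $n=N+1$ and let $\eta\in(0,1)$ be a small number, to be chosen below. Take a basis $b_0,\dots,b_N$ of unit vectors with $\langle b_i,b_l\rangle=1-\eta$ for $i\ne l$. Denote the coordinates of $x$ in this basis by $z_0(x),\dots,z_N(x)$. Indices of basis vectors, coordinates and constraints are read modulo $n$, whereas $s_{N+1}=\theta s_0$ as before.

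Define the skew-symmetric matrix $A$ by

$$
\langle Ab_i,b_{i+1}\rangle=-\langle Ab_{i+1},b_i\rangle=(\alpha-\mu)(1-\eta)-\alpha s_{i+1}/s_i,\qquad i=0,\dots,N,
$$

and by $\langle Ab_i,b_l\rangle=0$ for all other pairs. This is consistent because $n\ge3$.

The gradient in $y$ of the objective of the subproblem is $G(x,y)=Ax-(\alpha-\mu)x+\alpha y$. For $x=s_ib_i$ and $y=s_{i+1}b_{i+1}$, direct computation gives

$$
\begin{aligned}
\langle G(x,y),b_{i+1}\rangle&=0,\\
\langle G(x,y),b_i\rangle&=g_i:=\alpha(1-\eta)s_{i+1}-(\alpha-\mu)s_i,\\
-f(x,y)-\tfrac\alpha2\|y-x\|^2&=H_i .
\end{aligned}\tag{14}
$$

The last identity follows from the first one and from $\langle Ax,x\rangle=0$.

**The constraints.** Let $\chi$ be a convex $C^\infty$ function with $\chi(t)=|t|$ for $|t|\ge1$, and put $\operatorname{mx}(s,t)=[s+t+\chi(s-t)]/2$. This function is convex, smooth and at least $\max\{s,t\}$. It has the same value and gradient as the maximum when $|s-t|\ge1$.

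Set $\kappa_l=\eta$ for $l<N$, $\kappa_N=V/s_N$ and $B=\kappa_N+3$. For $l=0,\dots,N$, consider the constraints

$$
\hat c_l(x):=\operatorname{mx}\big(\kappa_l(z_l(x)-1),\ \eta z_{l-1}(x)-B\big)\le0,\qquad-z_l(x)\le0.\tag{15}
$$

If $z_l\ge0$ and $z_{l-1}\le1$, the first argument of $\operatorname{mx}$ exceeds the second by at least one. It follows that (15) describes the parallelepiped

$$
C=\{x:0\le z_l(x)\le1,\ l=0,\dots,N\},
$$

and that its centre is a Slater point.

Put $\nu_i=s_i\|(\kappa_i,\eta)\|_p$ and $\omega=-g_N/\kappa_N$. As $\eta\to0$, we have $\nu_i\to0$ for $i<N$, $\nu_N\to V$ and $\omega\to\Lambda/V$. By (12) and the monotonicity of $s_0,\dots,s_N$, we can fix $\eta$ such that

$$
\begin{gathered}
g_i>0\quad(i<N),\qquad1<\omega<\theta,\\
H_0+\nu_0>\dots>H_N+\nu_N,\qquad H_N+\theta\nu_N>\theta^2(H_0+\nu_0).
\end{gathered}\tag{16}
$$

We say that $x$ has *type $i$ and amplitude $t$* if $z_i(x)=ts_i$ and all its other coordinates lie in $[0,1]$. Let $\hat v$ and $\hat\lambda$ denote the violation and the multipliers for the system (15).

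**Lemma 4.2** *Let $x$ have type $i$ and a sufficiently large amplitude $t$. Then $z_{i+1}(y(x))=t's_{i+1}$ with $t'=t+O(1)$, and all other coordinates of $y(x)$ lie in $[0,1]$. Moreover,*

$$
\varphi(x)=H_it^2+O(t),\qquad\hat v(x)=\nu_it+O(1),\qquad\|\hat\lambda^+\|_q=\begin{cases}0&\text{if }i<N,\\ \omega t+O(1)&\text{if }i=N.\end{cases}
$$

*The implied constants do not depend on $x$.*

**Proof.** For $l\ne i+1$, the value and gradient of $\hat c_l$ at $x$ are those of its first argument. For $l=i+1$ and large $t$, they are those of the second argument. The linearization of $\hat c_{i+1}$ is then $\eta z_i(y)\le B$, which holds strictly whenever $z_i(y)\le1$. Therefore

$$
P(x)=\{y:\ z_{i+1}(y)\ge0,\ \ 0\le z_l(y)\le1\text{ for }l\ne i+1\}.
$$

The only constraints violated at $x$ are $\hat c_i(x)=\kappa_i(ts_i-1)$ and $\hat c_{i+1}(x)=\eta ts_i-B$. This gives the formula for $\hat v$.

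Write $x=ts_ib_i+O(1)$ and $y(x)=t's_{i+1}b_{i+1}+O(1)$. By (14),

$$
\langle G(x,y(x)),b_{i+1}\rangle=\alpha s_{i+1}(t'-t)+O(1).
$$

Optimality requires this number to be nonnegative, and zero if $t'>0$. For large $t$ it follows that $t'=t+O(1)$. Since the objective is a quadratic form in $(x,y)$, the last identity in (14) gives the formula for $\varphi$.

The multiplier of $\hat c_{i+1}$ vanishes, and at most one of the two bounds on $z_i$ is active at $y(x)$. The optimality condition in the direction $b_i$ therefore shows that the multiplier of $\hat c_i$ equals

$$
\max\{0,-\langle G(x,y(x)),b_i\rangle\}/\kappa_i=\max\{0,-tg_i+O(1)\}/\kappa_i .
$$

The last claim follows from (16). □

**Proof of Theorem 4.1.** Let $S$ be large and multiply all the constraints (15) by $S\rho_0$. This changes neither $P(x)$, $y(x)$ nor $\varphi$. With $S_j=S\theta^j$, we have

$$
\psi_{\rho_j}(x)=\varphi(x)+S_j\hat v(x),\qquad\rho_j\|\lambda^+\|_q=\|\hat\lambda^+\|_q/S_j .
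$$

Let $\Omega$ be the set of points with $Ss_0<z_0<Ss_0+1$ and all other coordinates in $(0,1)$. In the rest of the proof, constants do not depend on $S$ or $k$.

Write $k=jn+i$ with $0\le i\le N$. We prove by induction that iteration $k$ begins with $\varepsilon=\rho_j$, and that $x^k$ has type $i$ and amplitude $u_kS_j$, where

$$
|u_k-1|\le\frac1{Ss_0}+\frac{K'}S\sum_{l<k}\theta^{-\lfloor l/n\rfloor}.\tag{17}
$$

Here $K'$ bounds $|t'-t|$ in Lemma 4.2. The claim holds for $k=0$. The series in (17) converges, so $u_k=1+O(1/S)$, and Lemma 4.2 applies at $x^k$ once $S$ is large.

Suppose first that $i<N$. Then $(\lambda^k)^+=0$ and no update occurs. The point $y^k$ has type $i+1$ and amplitude $u_kS_j+O(1)$. Hence

$$
\psi_{\rho_j}(x^k)-\psi_{\rho_j}(y^k)=S_j^2\,\big[H_i+\nu_i-H_{i+1}-\nu_{i+1}+O(1/S)\big].
$$

Suppose now that $i=N$. Then $\rho_j\|(\lambda^k)^+\|_q=\omega+O(1/S)$ lies in $(1,\theta)$, so exactly one update occurs. Since $s_{N+1}=\theta s_0$, the point $y^k$ has type $0$ and amplitude $\theta(u_kS_j+O(1))$. Hence

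$$
\psi_{\rho_{j+1}}(x^k)-\psi_{\rho_{j+1}}(y^k)=S_j^2\,\big[H_N+\theta\nu_N-\theta^2(H_0+\nu_0)+O(1/S)\big].
$$

By (16), for large $S$ the decrease is in both cases at least $\bar c\,S_j^2$, with a constant $\bar c>0$. Since $\|d^k\|=O(S_j)$, Algorithm 1 accepts the full step for every $\beta<1$ when $S$ is large. Since $\psi_\varepsilon(x^k)+\delta v(x^k)=O(S_j^2)$, Algorithm 2 accepts it when $\beta$ does not exceed some $\bar\beta>0$.

Thus $x^{k+1}=y^k$ and $|u_{k+1}-u_k|\le K'/S_j$, which completes the induction. The statements about $\|x^k\|$ and $\varepsilon$ follow. □

Since $\tau(\theta)\to9/2$ as $\theta\downarrow1$, the number $9/2$ is the largest constant for which Theorem 3.1 holds for all sequences $\rho_j\downarrow0$.

The example also bears on the original methods. They keep $\varepsilon$ away from zero, but above the threshold no lower bound on $\varepsilon$ can be independent of the auxiliary polyhedron.

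**Corollary 4.1** *Take the problem, parameters and starting point of Theorem 4.1. There is $K''$ such that, for all large $\Delta$ and every bounded polyhedron $D$ containing the ball of radius $\Delta$ about the origin, the algorithm reaches a value $\varepsilon\le K''/\Delta$.*

**Proof.** In the run with $D=\mathbb R^n$, there is $R$ such that $\|x^k\|\le R\theta^j$ whenever $k\le jn+1$. Iteration $k$ uses only the subproblems at $x^k$ and $x^{k+1}$, whose solutions are $x^{k+1}$ and $x^{k+2}$. Let $j$ be the largest integer with $R\theta^j<\Delta$. The first $jn$ iterations are not affected by $D$, and they end with $\varepsilon=\rho_0\theta^{-j}\le\rho_0\theta R/\Delta$. □

## 5 Conclusions

For the strongly monotone problems covered by conditions (a) or (b) of Theorem 3.1, the bounded polyhedron of [7] can be removed when $\alpha<\tau(\theta)\mu$, and this constant cannot be increased. The threshold depends neither on the norm in the penalty term nor on a Lipschitz constant. Although a larger $\alpha$ shortens the steps at feasible points, it also makes the gap function more negative at distant infeasible points, and the penalty updates can turn this into divergence.

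Earlier methods with linearized constraints avoid this issue in other ways. The methods of [5, 8] use a suitable penalization parameter fixed in advance, and those of [6, 7] use the bounded polyhedron. For sequential quadratic programming on a bounded convex region, Solodov [9] obtains bounded iterates by a line search safeguard which limits the growth of the violation. The constrained gradient method of [10], further analysed in [11], uses prescribed stepsizes and no penalty function, and in [10] it includes an auxiliary ball constraint. Theorem 3.1 concerns the adaptive rule of [7] with no safeguard, and it allows unbounded feasible regions. The condition $\alpha<2\mu$ is familiar from lower bounds on regularized gap functions [12]. In the range $2\mu<\alpha<\tau(\theta)\mu$ those bounds no longer give coercivity, and Lemma 3.1 takes their place.

The sharpness is a worst-case statement. The dimension and the matrix $A$ in Theorem 4.1 depend on the parameters, and the constraints grow only linearly; Proposition 3.1 rules out quadratic growth. The example also uses the fact that Step 3 ignores the multipliers of satisfied constraints. We have not determined the threshold for a rule that counts all multipliers, the threshold of Algorithm 2 for a prescribed $\beta$, or the behaviour at $\alpha=\tau(\theta)\mu$.
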